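# Minimax Power of Exact Sensitivity Analysis for Observational Studies of Contingency Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiu and Kang (2025) computed exact worst-case p-values for $I\times J$ contingency tables under Rosenbaum's generic bias model. We ask how much any exact test can detect in that model. For $N$ independent, identically distributed subjects, we find the smallest total variation distance from the tables explainable by hidden bias at which an exact test can guarantee power. The answer holds for all $N$, $I$, $J$ and all bounded values of the sensitivity parameter $\Gamma$, and it is sharp up to constant factors. For fixed $\Gamma>1$ and small $\varepsilon$, hidden bias adds order $J/\varepsilon+J/(\varepsilon^2\log^3 J)$ subjects to the number needed to detect distance $\varepsilon$ in a randomized experiment. A test based on linear programming attains the rate without searching over unmeasured confounders. The chi-squared and $G^2$ tests do not attain it. We also obtain the sharp rate for $I\times J\times K$ tables with fixed $I$, $J$ and $\Gamma>1$. Finally, when a fixed bias may affect every pair of treatment levels, we show that uniformly consistent exact testing needs at least $(IJ)^{1-o(1)}$ subjects.

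## 1 Introduction

### 1.1 Motivation: Power of Sensitivity Analysis in Large Contingency Tables

A sensitivity analysis asks whether an association is too strong to be produced by an unmeasured confounder that changes the odds of treatment by at most a factor $\Gamma=e^\gamma$. Building on Rosenbaum and Krieger (1990) and Rosenbaum (2006), Chiu and Kang (2025) gave an exact sensitivity analysis for any statistic of an $I\times J$ table. It is valid for sparse tables, and it requires a search over at most $N^J$ confounders. Their simulations with $3\times3$ tables suggest that keeping all treatment and outcome levels improves power.

Their work leaves open how many levels a study can afford and which test to use when the form of the effect is unknown. Design sensitivity and Bahadur efficiency (Rosenbaum, 2004, 2015) do not answer these questions, because they fix the alternative while $N$ grows. The same is true of their extensions to non-binary treatments (Zhang, Small and Heng, 2024; Heng, Chiu and Kang, 2024).

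Without hidden bias, the optimal sample size is known (Chan et al., 2014; Diakonikolas and Kane, 2016). In a $2\times J$ table, order $J^{2/3}$ subjects suffice to detect any association of fixed size, so most columns may be empty. Related work enlarges the null hypothesis to a total variation ball (Canonne et al., 2022; Kania et al., 2025), or assesses likelihood ratio bounds arising in differential privacy (Gilbert and McMillan, 2018; Liu and Oh, 2019). Those null hypotheses concern identically distributed samples. An exact sensitivity analysis must hold its level for every fixed configuration of outcomes and confounders. We show that this requirement changes the rate.

### 1.2 Our Contributions: Sharp Rates for Exact Tests

Theorem 1 gives the minimax separation radius of exact sensitivity analysis under generic bias, for bounded $\gamma$ and with no logarithmic gap. The price of hidden bias depends on the number of outcome levels and does not depend on the number of treatment levels. In a $2\times J$ table, any fixed $\Gamma>1$ raises the sample size needed at a small fixed distance from order $J^{2/3}$ to order $J$. When $I\ge J$, hidden bias does not change the rate.

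Theorem 2 gives an exact test that attains the radius using $O(N\log N)$ linear programs. Proposition 1 shows that the chi-squared and $G^2$ tests miss some alternatives at every large sample size. Proposition 2 shows that exactness itself has a cost: in a $2\times J$ table at a fixed distance, tests that are valid only under identically distributed sampling need just $O(J/\log J)$ subjects. Theorems 3 and 4 treat a larger bias model and stratified tables.

Several tools come from earlier work.

- Splitting large columns follows Diakonikolas and Kane (2016), and our quadratic check is a version of the statistic of Chan et al. (2014).
- Testing a mixture model through a band around the empirical distribution function follows Donoho (1988) and Ignatiadis and Wager (2022).
- Moment matching goes back to Lepski, Nemirovski and Spokoiny (1999) and Juditsky and Nemirovski (2002). Hiding small columns behind large ones goes back to Batu et al. (2000).
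- Carpentier et al. (2021) found a $\log^{-3/2}$ rate in a one-sided Gaussian estimation problem, using Chebyshev polynomials and the empirical Laplace transform. Our logarithmic factor has the same origin.

The two main new steps deal with the fixed confounder. For the upper bound, we construct functionals that stay bounded when subjects in one column have different treatment probabilities. For the lower bound, we use Poisson distributions with formally negative means to write a mixture of alternatives exactly as a mixture of null distributions.

## 2 Setup

### 2.1 Notation

Subject $s\in\{1,\dots,N\}$ has treatment $Z_s\in\{1,\dots,I\}$, outcome $r_s\in\{1,\dots,J\}$ and unmeasured confounder $u_s\in[0,1]$, where $I,J\ge2$. We write $\wedge$ for minimum, $\vee$ for maximum, TV for total variation distance, and $L=\log(2J)$.

Fix $\alpha,\beta\in(0,1/3]$ and $\gamma_0<\infty$, and assume $0\le\gamma\le\gamma_0$ throughout. Unless stated otherwise, positive constants $c,C$ and the constants in $\asymp$ depend only on $\alpha,\beta,\gamma_0$.

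### 2.2 Review: The Generic Bias Model and Exact Tests

Fix a nonconstant $\boldsymbol\delta\in\{0,1\}^I$. It divides the treatment levels into two groups, and $B_s=\delta_{Z_s}$ is the group of subject $s$. In the generic bias model, treatments are independent with $\mathbb P(Z_s=i)\propto\exp(\xi_i+\gamma\delta_iu_s)$. Under Fisher's sharp null hypothesis the outcomes are fixed. Given the treatment margins,

$$
\mathbb P_{\mathbf u}(\mathbf Z=\mathbf z)\propto\exp\Big(\gamma\sum_s\delta_{z_s}u_s\Big).\tag{1}
$$

**Definition 1 (Exact Test).** A test, possibly randomized, is *exact* if its rejection probability under (1) is at most $\alpha$ for every $\mathbf r$, every $\mathbf u\in[0,1]^N$ and all treatment margins, including margins with zeros.

Rejecting when a worst-case p-value is at most $\alpha$ gives an exact test.

### 2.3 Explainable Tables and the Separation Radius

We evaluate power when the pairs $(Z_s,r_s)$ are independent draws from a probability table $P$. Put $m_j=P(r=j)$ and $\pi_j=P(B=1\mid r=j)$, ignoring columns of mass zero. Call $[a,b]\subset[0,1]$ *admissible* if $b(1-a)\le\Gamma a(1-b)$. An admissible interval has length at most $\tanh(\gamma/4)\le\gamma/4$.

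**Definition 2 (Explainable Table).** A table is *explainable* if all $\pi_j$ lie in one admissible interval and $Z$ is independent of $r$ given $B$. Let $d_\gamma(P)$ be the TV distance from $P$ to the explainable tables.

The explainable tables form the closure of the tables that the model generates with no treatment effect. No exact test has power above $\alpha$ against them.

**Definition 3 (Separation Radius).** The radius $\varepsilon^*$ is the infimum of the $\varepsilon>0$ for which some exact test has power at least $1-\beta$ at every $P$ with $d_\gamma(P)\ge\varepsilon$.

Without bias, the relevant rate is

$$
\rho_0=\rho_0(N,I,J)=\frac{(IJ)^{1/4}}{N^{1/2}}+\frac{(IJ)^{1/4}(I\vee J)^{1/4}}{N^{3/4}}.
$$

We use the following result, restated in terms of distance rather than sample size.

**Fact 1 (Diakonikolas and Kane, 2016).** For each $\vartheta>0$, there is a test based on $N$ independent draws that errs with probability at most $\vartheta$ at every product table and at every table at TV distance at least $C_\vartheta\rho_0$ from all product tables. For a universal $c_0>0$, no test does this with $\vartheta=1/3$ at distance $c_0(1\wedge\rho_0)$.

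## 3 Minimax Sensitivity Analysis for an $I$ by $J$ Table

### 3.1 The Separation Radius

Define

$$
\rho_1=\gamma\min\Big\{\sqrt{\frac JN},\frac JN\Big\},\qquad
\rho_2=\frac{\gamma\wedge\sqrt{JL/N}}{\kappa^2},\qquad
\kappa=1+\frac{L}{\log\{2+JL/(N\gamma^2)\}},
$$

with $\rho_2=0$ when $\gamma=0$. We write $\rho_1(N,J,\gamma)$ and $\rho_2(N,J,\gamma)$ when the arguments matter.

**Theorem 1 (Minimax Separation Radius).** For all $N\ge1$, $I,J\ge2$, $\gamma\in[0,\gamma_0]$ and nonconstant $\boldsymbol\delta$,

$$
\varepsilon^*\asymp1\wedge(\rho_0+\rho_1+\rho_2).
$$

All proofs are in the Supplementary Material. The term $\rho_1$ arises because the confounders within a column can be arranged jointly. The term $\rho_2$ arises because a treatment probability just outside an interval is hard to distinguish from a mixture of probabilities inside it.

If $I\ge J$, then $\rho_1+\rho_2\le C\sqrt{J/N}\le C\rho_0$, so the rate is that of a randomized experiment. If $I=2$ and $N\le J$, the radius is of order $1\wedge\{J^{1/2}N^{-3/4}+\gamma(J/N)^{1/2}\}$. Here the second term overtakes the first at a bias as small as $\gamma=N^{-1/4}$.

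**Corollary 1 (Fixed Bias).** Fix $\gamma>0$. With constants that may also depend on $\gamma$,

$$
\varepsilon^*\asymp1\wedge\Big\{\rho_0+\frac JN+\sqrt{\frac{J}{NL^3}}\Big\}.
$$

Hence, for all sufficiently small $\varepsilon$, the sample size needed for radius $\varepsilon$ is of order

$$
\frac{\sqrt{IJ}}{\varepsilon^2}+\frac{\{IJ(I\vee J)\}^{1/3}}{\varepsilon^{4/3}}+\frac J\varepsilon+\frac{J}{\varepsilon^2L^3}.
$$

### 3.2 An Exact Test That Attains the Radius

The test has two parts and rejects if either part rejects. For $N<4$ it never rejects.

**Between groups.** Use the values $B_s$ of the first $\lfloor N/2\rfloor$ subjects, sorted into columns by outcome. Let $n_*$ be the largest power of two not exceeding $2\vee(N/J)$. Form blocks in index order as follows.

- A column with at least $n_*$ subjects supplies as many disjoint blocks of size $n_*$ as possible.
- Any other column with at least two subjects supplies one block, whose size is the largest possible power of two.

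The blocks cover more than half of every column that has at least two subjects. If $M_n$ is the number of blocks of size $n$, then $M_n\le J\wedge N$ and $\sum_nM_n\le2J$.

For a block $\ell$, let $X_\ell$ be its number of ones, and let $X_\ell',X_\ell''$ be the numbers in its two halves. Set

$$
w=1\wedge(\gamma/4+1/N),\qquad A=80\sqrt\Gamma/\alpha,\qquad \Delta_n=A(t+1)^2\ \text{ for } n=2^{-t}n_*.
$$

Given $[a,b]$ and $n$, let $F_S$ be the distribution function of the sum of independent $\mathrm{Bin}(S,a)$ and $\mathrm{Bin}(n-S,b)$ variables. The interval $[a,b]$ *passes* if the following checks hold for every $n$, with sums over the blocks of size $n$.

**(C1)** There are $\nu_0,\dots,\nu_n\ge0$ with sum $M_n$ such that
$$\sup_x\Big|\sum_\ell1\{X_\ell\le x\}-\sum_S\nu_SF_S(x)\Big|\le\Delta_n\sqrt{M_n}.$$

**(C2)** $\;n\sum_\ell\operatorname{dist}(X_\ell/n,[a,b])^2\le\Delta_nM_n$.

**(C3)** $\;Q_n(a):=n\sum_\ell(2X'_\ell/n-a)(2X''_\ell/n-a)\le2nM_nw^2+\Delta_n\sqrt{M_n}$.

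This part rejects if none of the following $N$ intervals passes:

$$
\Big[p-\frac1N,\ \frac{\Gamma p}{1-p+\Gamma p}\Big],\qquad p=\frac1N,\frac2N,\dots,1.\tag{2}
$$

Each has length at most $w$, and every admissible interval lies inside one of them.

**Within groups.** Let $G=\lceil4/\alpha\rceil$. For each $g\in\{0,1\}$, divide the subjects with $B_s=g$, in index order, into $G$ folds of equal size, discarding the remainder. For $f=1,\dots,G$, pair the treatments of fold $f$ with the outcomes of fold 1. Apply the test of Fact 1 with $\vartheta=\beta/(2G)$ to each of these $G$ data sets. This part rejects if, for some group with nonempty folds, that test rejects for $f=1$ and for no other $f$.

**Theorem 2 (A Rate-Optimal Exact Test).** The test above is exact. Its power is at least $1-\beta$ whenever $d_\gamma(P)\ge C(\rho_0+\rho_1+\rho_2)$.

The test solves $O(N\log N)$ linear feasibility problems, each with $O(N)$ variables and constraints, and makes $2G$ calls to the test of Fact 1.

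The rate is also attained within the framework of Chiu and Kang (2025). Run the test with $(\alpha/2,\beta/2)$ on randomly ordered subjects, and let $T$ be its rejection probability given the table. Then $T$ is a count-based statistic. By Markov's inequality, $\{T\ge1/2\}$ has probability at most $\alpha$ under every distribution (1), and at least $1-\beta$ under the alternatives above. The worst-case p-value of $T$ therefore attains the radius.

### 3.3 Comparison with Other Tests

The usual omnibus statistics measure distance from independence, which can be much larger for an explainable table than for an unexplainable one.

**Proposition 1 (Chi-Squared and $G^2$ Tests).** Let $I=2$, $J=4$ and $0<\gamma\le\gamma_0$. There is a table $P$ with $d_\gamma(P)\ge c\gamma$ at which the worst-case p-values of both statistics tend to one in probability as $N\to\infty$.

**Proposition 2 (The Cost of Exactness).** Let $I=2$, and fix $\gamma>0$ and a sufficiently small $\varepsilon>0$. An exact test needs $N\ge cJ$ to have power $1-\beta$ whenever $d_\gamma(P)\ge\varepsilon$. If level $\alpha$ is required only under independent sampling from explainable tables, then $N=O(J/\log J)$ suffices. The constants may depend on $\gamma$ and $\varepsilon$.

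## 4 Extensions

### 4.1 Beyond Generic Bias

Chiu and Kang (2025) suggested that models larger than generic bias face a basic obstacle, and gave a computational example. There is also a statistical obstacle.

Consider the *unrestricted model*, in which treatments are independent with probabilities satisfying

$$
p_s(i)p_{s'}(i')\le\Gamma\,p_s(i')p_{s'}(i)\quad\text{for all }s,s',i,i'.
$$

Its explainable tables are those with $Q(i,j)Q(i',j')\le\Gamma Q(i',j)Q(i,j')$ for all $i,i',j,j'$. Define exact tests and the radius $\varepsilon^*_{\rm U}$ as before, using this model and these tables.

**Theorem 3 (Lower Bound for Unrestricted Bias).** For all $N\ge1$, $I,J\ge2$ and $\gamma\in[0,\gamma_0]$,
$$\varepsilon^*_{\rm U}\ge c\,\rho_2(N,IJ,\gamma).$$
In particular, for fixed $\gamma,\vartheta>0$, the radius stays bounded away from zero when $N\le(IJ)^{1-\vartheta}$.

For a $J\times J$ table and fixed $\gamma>0$, the radius under generic bias tends to zero exactly when $N/J\to\infty$. The unrestricted model needs $N\ge J^{2-o(1)}$.

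### 4.2 $I\times J\times K$ Contingency Tables

Suppose that (1) holds independently in $K\ge2$ strata. Exactness now refers to the distribution given the treatment margins in every stratum. For power, the stratum, treatment and outcome are drawn jointly, independently across subjects. A table is explainable if each stratum is explainable. Let $\varepsilon^*_{\rm S}$ be the resulting radius. The alternatives may have effects of different signs in different strata.

**Theorem 4 (Many Strata).** Fix $I,J\ge2$ and $\gamma>0$. With constants that may also depend on $I,J,\gamma$,

$$
\varepsilon^*_{\rm S}\asymp1\wedge\Big\{\frac KN+\sqrt{\frac{K}{N\log^3(2K)}}\Big\}.
$$

Without bias, order $K^{6/7}$ subjects suffice for a $2\times2\times K$ table at a fixed distance (Canonne et al., 2018). With any fixed bias and a small fixed distance, order $K$ subjects are necessary and sufficient.

## 5 Discussion and Summary

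We have determined, up to constants, what an exact sensitivity analysis can detect in a contingency table under bounded generic bias. Keeping many treatment levels costs no more than it does in a randomized experiment. Keeping many outcome levels or strata can cost much more.

These are worst-case statements over alternatives. An ordinal test can do far better when the direction of the effect is known. The constants in our test were chosen to simplify the proofs, and they are too conservative for small studies. Theorem 3 is only a lower bound, and Theorem 4 does not track the dependence on $I$, $J$ or $\gamma$.

# Supplementary Material

## Appendix A. Distance to the Explainable Tables

Let
$$D(P)=\min_{[a,b]\text{ admissible}}\sum_jm_j\operatorname{dist}(\pi_j,[a,b]).$$
Let $D_g$ be $P(B=g)$ times the TV distance from $P(\cdot\mid B=g)$ to the product tables.

**Lemma 1.** $D(P)/2\le d_\gamma(P)\le D(P)+3D_0+3D_1$.

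*Proof.* Replace the table within each group by the product of its margins. This costs at most $3D_0+3D_1$ and leaves the law of $(B,r)$ unchanged. Moving every $\pi_j$ into the best admissible interval then costs $D(P)$.

Conversely, let $Q$ be explainable, with probabilities $\pi'_j$. If a column has $Q$-mass zero, choose $\pi'_j$ anywhere in the admissible interval. Then

$$
m_j(\pi_j-\pi_j')=(1-\pi_j')(P-Q)(B=1,r=j)-\pi_j'(P-Q)(B=0,r=j).\tag{S1}
$$

Summing absolute values gives $D(P)\le2\,\mathrm{TV}(P,Q)$. ∎

## Appendix B. Proof of Theorem 2

Lemmas 2 and 4 below apply to any $J$ columns holding at most $N/2$ binary entries in total, with any $w\in(0,1]$ and $A\ge1$ in the checks.

### B.1 Exactness

**Lemma 2.** If the entries are independent with success probabilities in $[a,b]$, and $b-a\le w$, then $[a,b]$ passes with probability at least $1-10/A$.

*Proof.* Fix $n$, write $M=M_n\ge1$ and $\Delta=\Delta_n$, and consider each check.

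Each entry is a mixture of Bernoulli$(a)$ and Bernoulli$(b)$ variables, so the law of each $X_\ell$ is a mixture of the $F_S$. Symmetrization and Doob's $L^2$ inequality give

$$
\mathbb E\sup_x\Big|\sum_\ell\{1(X_\ell\le x)-\mathbb P(X_\ell\le x)\}\Big|\le4\sqrt M.\tag{S2}
$$

Thus (C1) fails with probability at most $4/\Delta$.

The left side of (C2) has mean at most $M/4$, so (C2) fails with probability at most $1/\Delta$.

The two halves of a block are independent. Hence $\mathbb EQ_n(a)\le nMw^2$ and $\operatorname{Var}Q_n(a)\le M/4+nMw^2$. Since
$$\sqrt{\Delta(M/4+nMw^2)}\le nMw^2+\Delta\sqrt M,$$
Chebyshev's inequality shows that (C3) fails with probability at most $1/\Delta$.

Finally, $\sum_n6/\Delta_n\le10/A$. ∎

We next account for conditioning on the margins. For any $\xi$, the law of $\mathbf B$ under (1) is that of independent Bernoulli variables with log odds $\xi+\gamma u_s$, conditioned on their sum being a given integer $\overline N$. The distribution of the sum is log-concave, so we can choose $\xi$ to make $\overline N$ a mode.

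Let $\sigma^2$ be the variance of the whole sum, and let $\sigma_2^2$ be the variance of the sum over the unused subjects. The individual variances differ by a factor of at most $\Gamma$, so $\sigma^2\le2\Gamma\sigma_2^2$.

The mode of an integer variable with variance $\sigma^2$ has probability at least $(1+12\sigma^2)^{-1/2}$. The characteristic function of the unused sum is bounded by $\exp(-2\sigma_2^2\theta^2/\pi^2)$ for $|\theta|\le\pi$. By Fourier inversion, each of its values has probability at most $1\wedge(\sqrt{\pi/8}/\sigma_2)$. Conditioning therefore multiplies the probability of any event about the first half by at most

$$
\sqrt{1+12\sigma^2}\,\big\{1\wedge(\sqrt{\pi/8}/\sigma_2)\big\}\le\sqrt{1+3\pi\Gamma}\le4\sqrt\Gamma.
$$

One interval in (2) contains all the success probabilities. By Lemma 2, the first part of the test rejects with probability at most $40\sqrt\Gamma/A=\alpha/2$.

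Given $\mathbf B$, the treatments in each group are uniformly permuted under (1). The $G$ decisions for that group are exchangeable. The probability that only the first is a rejection is at most $1/G\le\alpha/4$. Thus the whole test is exact.

### B.2 The Main Inequality

All constants in this subsection are universal.

**Lemma 3.** Let $n\ge2$, $1\le M\le J$, $\Delta\ge1$, $0<w\le1$ and $\pi_1,\dots,\pi_M\in[0,1]$. Let $[a,b]\subset[0,1]$ have length at most $w$, and put $d_\ell=\operatorname{dist}(\pi_\ell,[a,b])$. Assume:

1. For some $\nu_S\ge0$ with sum $M$, $\;\sup_x|\sum_\ell\mathbb P\{\mathrm{Bin}(n,\pi_\ell)\le x\}-\sum_S\nu_SF_S(x)|\le\Delta\sqrt M$.
2. $n\sum_\ell d_\ell^2\le\Delta M$.
3. $n\sum_\ell(\pi_\ell-a)^2\le4nMw^2+\Delta\sqrt M$.

Put $h=\sqrt{L/n}$, $\kappa_n=1+L/\log(2+h^2/w^2)$ and $\psi_n=(w\wedge h)/\kappa_n^2$. Then

$$
\sum_\ell d_\ell\le C\Big\{\frac{Mw}{n}+\Delta J\psi_n+\frac{\Delta J^{3/4}}{\sqrt n}\Big\}.\tag{S3}
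$$

*Proof.* Call $\ell$ *near* if $d_\ell\le h$, and *far* otherwise.

**Step 1. There are few far blocks.** By Hoeffding's inequality, $\{X/n>b+h/2\}$ has probability at most $e^{-L/2}$ under every $F_S$. It has probability at least $1/2$ under $\mathrm{Bin}(n,\pi)$ when $\pi>b+h$. Assumption 1, together with the same argument below $a$, shows that there are at most $8\Delta\sqrt J$ far blocks. Assumption 2 and the Cauchy–Schwarz inequality give

$$
\sum_{\rm far}d_\ell\le3\Delta J^{3/4}/\sqrt n.
$$

Apart from one easy case in Step 4, we will deduce from Assumption 1 alone that

$$
\sum_{\rm near}(\pi_\ell-b)_+\le C(M+\Delta J^{3/4})(w/n+\psi_n).\tag{S4}
$$

Exchanging zeros and ones gives the same bound for $\sum_{\rm near}(a-\pi_\ell)_+$. These bounds imply (S3).

**Step 2. Generating functions are close.** Put $v_0=(1/2)\wedge(h/50)$ and

$$
R(v)=\sum_{\rm near}\{1+v(\pi_\ell-b)\}^n-\sum_S\nu_S\{1+v(a-b)\}^S.
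$$

Let $v\ne0$ be complex with $|v|\le v_0$. If $w>h$, assume also that $\operatorname{Re}v\ge|v|/2$. We claim that

$$
|R(v)|\le C\Delta J^{5/8}.\tag{S5}
$$

Define $K_v(x)=\{1+v(1-b)\}^x(1-vb)^{n-x}$. If $X$ is a sum of $n$ independent Bernoulli$(p_s)$ variables, then

$$
\mathbb EK_v(X)=\prod_s\{1+v(p_s-b)\},\qquad
\mathbb E|K_v(X)|^2\le\exp\Big\{2\operatorname{Re}v\sum_s(p_s-b)+n|v|^2\Big\}.
$$

Let $W=\{x\in\{0,\dots,n\}:\operatorname{dist}(x/n,[a,b])\le2h\}$. For $x\in W$,

$$
|K_v(x)|\le\exp\{(x-nb)\operatorname{Re}v+n|v|^2/2\}\le\exp\{3nh|v|+n|v|^2/2\}\le e^{L/16}.
$$

Also, $|K_v(x+1)-K_v(x)|\le2|v||K_v(x)|$. If $w\le h$, then $|W|\le5nh+1$. If $w>h$, summing the geometric bound above gives $\sum_W|K_v|\le4e^{L/16}/|v|$. In both cases $K_v1_W$ has total variation at most $CLe^{L/16}\le CJ^{1/8}$.

Summation by parts now shows that the integrals of $K_v1_W$ under the two measures in Assumption 1 differ by at most $C\Delta J^{5/8}$. Deleting the far blocks changes this difference by at most $8\Delta\sqrt J\,e^{L/16}$.

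Under a near block or any $F_S$, we have $\mathbb P(X\notin W)\le2e^{-2L}$ and $\mathbb E|K_v(X)|^2\le e^{L/8}$. By the Cauchy–Schwarz inequality, removing $1_W$ changes the difference by at most $CMe^{-L+L/16}\le CJ^{1/16}$. This proves (S5).

**Step 3. Wide intervals, $w>h$.** Here $v_0=h/50$. Set

$$
\tau=\frac{wh}{50},\qquad y(\omega)=\frac{\tau}{1-(1-\tau)\omega},\qquad k=\lceil L/8\rceil.
$$

For $f(\omega)=\sum_lf_l\omega^l$ analytic on the closed unit disc, define the Fejér mean
$$\mathcal S(f)=\sum_{l<k}(1-l/k)f_l.$$
Positivity of the Fejér kernel and Cauchy's estimate give

$$
|\mathcal S(f)|\le\max_{|\omega|=1}|f|,\qquad|\mathcal S(f)|\le2^k\max_{|\omega|=1/2}|f|.\tag{S6}
$$

On $|\omega|=1/2$, the point $v=y(\omega)/(2w)$ has $|v|\le v_0$ and $|\arg v|\le\pi/6$. By (S5) and the second bound in (S6),
$$\big|\mathcal S\{R(y/(2w))\}\big|\le C\Delta J^{3/4}.$$

On $|\omega|=1$, we have $\operatorname{Re}(1/y)\ge1$, and so $|1-\theta y|\le1$ for $\theta\in[0,1]$. Each null term in $R(y/(2w))$, apart from its weight $\nu_S$, is a power of such a factor. So is each near term with $\pi_\ell\le b$. By the first bound in (S6), the Fejér means of these powers have modulus at most one.

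The Taylor coefficients of $y$ are nonnegative. A term with $\pi_\ell>b$ therefore has Fejér mean at least $n(\pi_\ell-b)\mathcal S(y)/(2w)$. It follows that

$$
\frac{n\mathcal S(y)}{2w}\sum_{\rm near}(\pi_\ell-b)_+\le2M+C\Delta J^{3/4}.
$$

Finally, $\mathcal S(y)\ge\{1-(1-\tau)^{k/2}\}/2\ge c(1\wedge L\tau)$. Thus

$$
\frac{2w}{n\mathcal S(y)}\le C\Big(\frac wn+\frac1{nLh}\Big)=C\Big(\frac wn+\frac h{L^2}\Big)\le C\Big(\frac wn+\psi_n\Big),
$$

which proves (S4).

**Step 4. Narrow intervals, $w\le h$.** Let $k$ be the largest even integer not exceeding $\sqrt{n/2}\wedge\{(\kappa_n-1)/48\}$.

If $k=0$, then $n<8$ or $\kappa_n<97$, so $w\le C(w/n+\psi_n)$. Assumption 3 gives $\sum_\ell d_\ell\le2Mw+\Delta M^{3/4}/\sqrt n$, which proves (S3).

Suppose $k\ge2$. Then $w/k^2\le C(w/n+\psi_n)$. Let $T_k$ be the Chebyshev polynomial of degree $k$, and write

$$
f(S)=T_k(1-2S/n)=\sum_{r=0}^k(-1)^rc_r\binom Sr.
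$$

The mean value theorem for finite differences gives $c_r=(2/n)^rT_k^{(r)}(1-2x_r/n)$ for some $x_r\in[0,r]$. We use the classical facts

$$
\max_{[-1,1]}|T_k^{(r)}|=T_k^{(r)}(1),\qquad T_k^{(r+1)}(1)=\frac{k^2-r^2}{2r+1}T_k^{(r)}(1).
$$

They imply $T_k^{(r)}(1-2x_r/n)\ge(1-k^2/n)T_k^{(r)}(1)$. Consequently,

$$
0\le c_r\le(2k^2/n)^r/r!,\qquad c_1\ge k^2/n.
$$

For $\mathbf p\in\mathbb R^n$, put $\Psi(\mathbf p)=\sum_rc_rw^{-r}e_r(p_1-b,\dots,p_n-b)$, where $e_r$ is the elementary symmetric polynomial. There are three cases.

- If $\mathbf p\in[b-w,b]^n$, then $\Psi(\mathbf p)=\mathbb Ef(S)$, where $S$ is a sum of independent Bernoulli$\{(b-p_s)/w\}$ variables. Hence $|\Psi|\le1$. This covers every null term.
- If all $p_s=\pi>b$, then $\Psi\ge nc_1(\pi-b)/w\ge k^2(\pi-b)/w$.
- If all $p_s=\pi<b-w$, then $\Psi\ge0$. Indeed, $f(n-S)=f(S)$, so $\Psi(\pi,\dots,\pi)$ is symmetric about $b-w/2$.

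Let $R_r$ be the coefficient of $v^r$ in $R$. Summing these bounds gives

$$
\frac{k^2}w\sum_{\rm near}(\pi_\ell-b)_+\le2M+\sum_{r=0}^kc_rw^{-r}|R_r|.
$$

By (S5) and Cauchy's estimate, $|R_r|\le C\Delta J^{5/8}v_0^{-r}$. Since $k\le\sqrt n\wedge L$, we have $2k/(nv_0)\le100h$. Therefore

$$
\sum_{r=0}^k\frac{c_r}{(wv_0)^r}\le\Big(\frac{100eh}{w}\Big)^k\le\exp\{6k\log(2+h^2/w^2)\}\le e^{L/8}.
$$

This proves (S4) and completes the proof. ∎

### B.3 From Blocks to Columns

**Lemma 4.** Suppose that column $j$ contains $n_j$ Bernoulli$(\pi_j)$ entries and that all entries are independent. With probability at least $1-\beta/2$, every passing interval $[a,b]$ of length at most $w$ satisfies, with $d_j=\operatorname{dist}(\pi_j,[a,b])$,

$$
\sum_jn_j1\{n_j\ge2\}d_j\le CN\{J^{1/4}N^{-1/2}+\rho_1(N,J,w)+\rho_2(N,J,w)\},\tag{S7}
$$

$$
\sum_j1\{n_j=2\}d_j^2\le C\frac{N^2}{J}\{\rho_0+\rho_1(N,J,w)\}^2.\tag{S8}
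$$

Here $C$ depends only on $A$ and $\beta$.

*Proof.* Fix $n=2^{-t}n_*$ with $M=M_n\ge1$, and put $\Delta'=28(t+1)^2/\beta$. By (S2) and Markov's inequality, except with probability $5/\Delta'$, the supremum in (S2) is at most $\Delta'\sqrt M$ and $n\sum_\ell(X_\ell/n-\pi_\ell)^2\le\Delta'M$.

Let $\bar\pi$ be the average of the $\pi_\ell$, and put
$$V(a)=n\sum_\ell(\pi_\ell-a)^2=V(\bar\pi)+nM(\bar\pi-a)^2.$$
Expanding around the means of the half blocks gives
$$Q_n(a)=V(a)+U_1+(\bar\pi-a)U_2+U_3.$$
The variables $U_1,U_2,U_3$ are centered and do not depend on $a$. Their variances are at most $V(\bar\pi)$, $nM$ and $M$, respectively. Except with probability $3/\Delta'$, simultaneously for all $a$,

$$
Q_n(a)\ge V(a)-\sqrt{2\Delta'V(a)}-\sqrt{\Delta'M}\ge V(a)/2-2\Delta'\sqrt M.
$$

The failure probabilities sum over $t$ to at most $\beta/2$. Outside these events, every passing interval satisfies the assumptions of Lemma 3 with $\Delta=C(t+1)^2$.

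Suppose $N\ge J$, so that $n_*\asymp N/J$. Since $\kappa_n\ge\kappa_{n_*}/(t+1)$, we have $n\psi_n\le(t+1)^22^{-t/2}n_*\psi_{n_*}$. Multiply (S3) by $n$ and sum over $n$. The result is at most
$$C(wJ+Jn_*\psi_{n_*}+J^{3/4}\sqrt{n_*}).$$
The blocks cover more than half of every column with $n_j\ge2$, so (S7) follows.

If $N<J$, only $n=2$ occurs. Assumption 3 bounds the left side of (S7) by $C(Nw+N^{3/4})$, which is again sufficient.

In both cases, Assumption 3 at $n=2$ bounds the left side of (S8) by
$$C\{w^2(J\wedge N)+\log^2(2n_*)\sqrt{J\wedge N}\}.$$
This gives (S8), because $(N^2/J)\rho_1(N,J,w)^2=w^2(J\wedge N)$ and $(N^2/J)\rho_0^2\ge(N/\sqrt J)\vee\sqrt N$. ∎

### B.4 Power

Put $\rho=\rho_0+\rho_1+\rho_2$, and suppose $d_\gamma(P)\ge\varepsilon=C_0\rho$ for a large constant $C_0$. We may assume $\varepsilon\le1$, so $N$ is large. By Lemma 1, either $D(P)\ge\varepsilon/3$ or $D_g\ge\varepsilon/9$ for some $g$.

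**Case 1: $D_g\ge\varepsilon/9$.** Let $p=P(B=g)\ge\varepsilon/9$. Since $Np\ge C_0/9$, each fold has at least $Np/(4G)$ subjects with probability at least $1-\beta/2$. At this fold size, the rate in Fact 1 is at most $4G\rho_0/p$. The conditional table is at distance at least $C_0\rho_0/(9p)$ from the product tables.

The data set with $f=1$ is a sample from this conditional table. Each other data set is a sample from a product table. For large $C_0$, all $G$ decisions are correct with probability at least $1-\beta/2$, and the test rejects.

**Case 2: $D:=D(P)\ge\varepsilon/3$.** If $\gamma\ge1/N$, then $w\asymp\gamma$. Otherwise $w\le2/N$. In both cases, the right sides of (S7) and (S8) are at most $CN\rho$ and $CN^2\rho^2/J$.

Define real numbers $a^*,b^*$ by
$$\sum_jm_j(\pi_j-b^*)_+=\sum_jm_j(a^*-\pi_j)_+=D/4.$$
Every interval in (2) has $\sum_jm_j\operatorname{dist}(\pi_j,[a,b])\ge D-1/N\ge D/2$. Hence $b\le b^*$ or $a\ge a^*$. Its vector of distances therefore dominates one of the two fixed vectors $((\pi_j-b^*)_+)_j$ and $((a^*-\pi_j)_+)_j$.

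Let $d\in[0,2]^J$ be either fixed vector. It suffices to show that $d$ violates (S7) or (S8) with probability at least $1-\beta/4$. Put $x_j=\lfloor N/2\rfloor m_j$. Either the columns with $x_j\ge1$ or those with $x_j<1$ carry at least half of $\sum_jm_jd_j$.

In the first situation, let $Y=\sum_{x_j\ge1}n_j1\{n_j\ge2\}d_j$. Then
$$\mathbb EY\ge\tfrac12\sum_{x_j\ge1}x_jd_j\ge cN\varepsilon.$$
Deleting a subject with outcome $j$ changes $Y$ by at most $2d_j$. The Efron–Stein inequality gives $\operatorname{Var}Y\le4\sum_{x_j\ge1}x_jd_j^2\le C\,\mathbb EY$.

In the second situation, let $Y=\sum_{x_j<1}1\{n_j=2\}d_j^2$. For these columns, $\mathbb P(n_j=2)\ge x_j^2/(4e)$. The Cauchy–Schwarz inequality gives
$$\mathbb EY\ge cN^2\varepsilon^2/J.$$
Deleting a subject with outcome $j$ changes $Y$ by at most $d_j^21\{n_j\ge2\}$. Thus $\operatorname{Var}Y\le\sum_{x_j<1}x_j^2d_j^4\le C\,\mathbb EY$.

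In both situations $\mathbb EY\ge cC_0$, since $\rho_0\ge N^{-1/2}\vee(J^{1/2}N^{-3/4})$. For large $C_0$, Chebyshev's inequality gives $Y\ge\mathbb EY/2$ with probability at least $1-\beta/4$. This violates (S7) or (S8), and Theorem 2 follows. ∎

## Appendix C. Proofs of the Lower Bounds

In this appendix, put $\eta=\tanh(\gamma/4)$, $a=(1-\eta)/2$ and $b=(1+\eta)/2$. Then $\eta\asymp\gamma$ and $a\ge c$. The numbers $a,b$ are the treatment probabilities for $u=0,1$ when the log odds are $\gamma(u-1/2)$.

### C.1 Reduction to Poisson Tables

Draw a table of means from a prior, and then draw independent Poisson cell counts. A *null law* is any law obtained by drawing a finite population, with its outcomes, strata and confounders, and then assigning treatments independently according to the sensitivity model.

**Lemma 5.** Suppose that the means always total at least $8N$ and that the law of the counts is within TV distance $1/20$ of a null law. Suppose also that, with prior probability at least $4/5$, the normalized means are at distance at least $\varepsilon$ from the explainable tables. Then the separation radius is at least $\varepsilon$.

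*Proof.* Apply an exact test to $N$ subjects drawn without replacement, and accept if there are fewer than $N$. Under a null law, the rejection probability is at most $1/3$. A Poisson variable with mean at least $8N$ is below $N$ with probability less than $0.02$. If the test had power $2/3$ at distance $\varepsilon$, its rejection probability under the prior would be at least $0.8\times0.98\times2/3>1/3+1/20$. This is a contradiction. ∎

Our tables consist of disjoint *pairs* of cells with means $x\pi$ and $x(1-\pi)$. All other cells have mean zero. The pairs are divided into *families* of equal size. In any explainable table, the ratios $\pi$ within a family must lie in one admissible interval. We use the following layouts.

| Result | Pair | Family |
|---|---|---|
| Theorem 1 | Two fixed levels from different groups, in one column | All columns |
| Theorem 3 | Rows $2i-1$ and $2i$, in one column | All columns, for one $i\le I/2$ |
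| Theorem 4 | Two fixed levels from different groups, in one column of one stratum | Columns 1 and 2 of that stratum |

In each family, the pair in column 1 is an *anchor*, with $\pi=a$. The anchors share a total mean of $8N$ equally. The other pairs are *free*. Let $H$ be their number, and put $\lambda=N/H$.

Suppose that in each family the free means total at most the anchor's mean. Then the distance from the normalized table to the explainable tables is at least

$$
\frac1{32N}\sum_{\rm free}x(\pi-b)_+.\tag{S9}
$$

To see this, let $[a',b']$ be admissible. Its length is at most $\eta$, so $b'-b\le a'-a$. The anchor is at distance at least $(a'-a)_+$ from this interval. A free pair is at distance at least $(\pi-b)_+-(a'-a)_+$. Sum with weights $x$, apply (S1) to each pair, and note that the total mean is at most $16N$.

### C.2 Four Priors

**Lemma 6.** There is a constant $H_0$ such that the radius is at least each of the following quantities. In (i)–(iii), assume $H\ge H_0$ and $\gamma>0$.

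(i) $c\eta/\lambda$ when $\lambda\ge1$, in the layouts for Theorems 1 and 4.

(ii) $c\{1\wedge(\eta/\sqrt\lambda)\}$ when $\lambda<1$, in the layout for Theorem 1.

(iii) $c\rho_2(N,H,\gamma)$, in every layout.

(iv) $c/\sqrt N$, in all three models.

*Proof.* The free pairs are drawn independently.

For (i) and (ii), describe a free pair by real numbers $(y_0,y_1)$, and give its cells the means
$$ay_0+by_1\qquad\text{and}\qquad by_0+ay_1.$$
These means must be nonnegative, but $y_0$ or $y_1$ may be negative. The pair contributes $x(\pi-b)_+=\eta(-y_0)_+$ to (S9).

Suppose that the prior has finite support and satisfies

$$
q(k,l):=\frac{\mathbb E[e^{-y_0-y_1}y_0^ky_1^l]}{k!\,l!}\ge0\qquad\text{for all }k,l\ge0.\tag{S10}
$$

Then $q$ is a probability distribution. Draw $(k,l)$ from $q$, create $k$ subjects with $u=0$ and $l$ subjects with $u=1$, and treat them independently. The two resulting counts have generating function

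$$
\sum_{k,l}q(k,l)(az+bz')^k(bz+az')^l=\mathbb E\exp\{(ay_0+by_1)(z-1)+(by_0+ay_1)(z'-1)\}.
$$

The right side is the generating function of our mixed Poisson pair. Hence (S10) makes the law of the whole table exactly a null law.

**(i)** Take $y_1=\lambda$, and take $y_0=\pm a$ with probabilities proportional to $e^{\pm a}$. The cell means are nonnegative. Since $q(k,l)$ is a positive multiple of $a^k+(-a)^k$, condition (S10) holds.

Each free pair has total mean at most $2\lambda$, and $\mathbb P(y_0=-a)\ge1/4$. For $H\ge H_0$, at least $H/8$ pairs have $y_0=-a$ with probability at least $4/5$. Apply (S9) and Lemma 5.

**(ii)** Put $\zeta=\{\sqrt\lambda\wedge(a\lambda/\eta)\}/8$. With probability $\lambda/2$, take $(y_0,y_1)=(1,1)$. Otherwise take $(-\zeta,\zeta+\lambda/8)$ or $(\zeta+\lambda/8,-\zeta)$, with equal probability. The cell means are nonnegative because $\eta\zeta\le a\lambda/8$.

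Condition (S10) is immediate for $k+l\le1$. For $k+l\ge2$, the point $(1,1)$ contributes $\lambda e^{-2}/2$ to the expectation. The other points contribute at most $(\zeta+\lambda/8)^2\le\lambda/16<\lambda e^{-2}/2$ in absolute value. So (S10) holds.

By Chebyshev's inequality, the point $(1,1)$ occurs at most $3N$ times with probability at least $0.92$. The free means then total at most $8N$. For $H\ge H_0$, at least $H/8$ pairs have $y_0=-\zeta$ with probability at least $0.9$. Now (S9) gives distance at least $c\eta\zeta/\lambda$, and Lemma 5 applies.

**(iii)** Compute $L$ and $\kappa$ with $H$ in place of $J$, and put $d=\lceil40\kappa\rceil$. Let $z_0>\dots>z_d$ be the extrema of $T_d$ on $[-1,1]$, and let $z_*=1+d^{-2}$.

Lagrange interpolation gives $f(z_*)=\sum_il_if(z_i)$ for every polynomial $f$ of degree at most $d$. The weights alternate in sign, so $\sum_i|l_i|=T_d(z_*)\le\cosh\sqrt2<3$. Normalize the measures
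$$\sum_i(l_i)_+\delta_{z_i}\qquad\text{and}\qquad\delta_{z_*}+\sum_i(-l_i)_+\delta_{z_i},$$
where $\delta_z$ denotes a point mass. The resulting distributions have the same first $d$ moments. The second puts mass at least $1/2$ on $z_*$.

Put $\zeta=a(\eta\wedge\sqrt{L/\lambda})$. Give each free pair total mean $\lambda$ and ratio $\pi=b+\zeta(z-1)/2$, with $z$ drawn from one of the two distributions.

Under the first distribution, every ratio lies in $[a,b]$, so the counts have a null law. This also holds in the layout for Theorem 3. There, all nonzero treatment probabilities lie between $a/\lfloor I/2\rfloor$ and $b/\lfloor I/2\rfloor$, and $(b/a)^2=\Gamma$.

Let $\Lambda_\pi$ be the likelihood ratio of a pair with ratio $\pi$ against one with ratio $b$. Then
$$\mathbb E_b[\Lambda_\pi\Lambda_{\pi'}]=\exp\{\lambda(\pi-b)(\pi'-b)/(ab)\}.$$
Put $s=(\lambda\eta^2)\wedge L$, so that $\lambda\zeta^2/(ab)\le s$. Expanding the exponential and using the matched moments shows that the squared TV distance between the two mixed laws of one pair is at most $\sum_{m>d}s^m/m!$.

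Let $y=L/s\ge1$. Then $d\ge40L/\log(2+y)$, which gives $d/(es)\ge\sqrt{2+y}$. Therefore
$$\sum_{m>d}s^m/m!\le(es/d)^d\le e^{-20L}.$$
The laws of the two whole tables differ by at most $He^{-10L}<1/20$.

Under the second distribution, at least $H/4$ pairs use $z_*$ with probability at least $4/5$. By (S9), the distance is then at least $c\zeta/d^2\ge c\rho_2(N,H,\gamma)$. Apply Lemma 5.

**(iv)** Use one anchor and one free pair of total mean $N$. Compare $\pi=b$ with $\pi=b+a/(20\sqrt N)$. By the likelihood ratio formula above, their TV distance is at most $(e^{1/400}-1)^{1/2}/2<1/20$. Apply (S9) and Lemma 5. ∎

### C.3 Proof of Theorem 1

Theorem 2 gives the upper bound. Lemma 6 with $H=J-1$ gives

$$
\varepsilon^*\ge c\{1\wedge(\rho_1+\rho_2)\}.\tag{S11}
$$

When $H<H_0$, this follows from part (iv), because then $\rho_1+\rho_2\le C/\sqrt N$. It remains to prove $\varepsilon^*\ge c(1\wedge\rho_0)$. Taking $\mathbf u=0$ shows that an exact test has level $\alpha$ at every product table.

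**Case 1: $I\ge3$.** One group has at least $2\vee(I/2)$ levels. Let $P$ be supported on that group, and let $Q$ be explainable. The table $Q$ conditioned on the group is a product table within distance $2\,\mathrm{TV}(P,Q)$ of $P$. Thus $d_\gamma(P)$ is at least half the distance from $P$ to the product tables. Fact 1 gives the claim.

**Case 2: $I=2$.** Every explainable table is within $\eta$ of a product table. Fact 1 gives $\varepsilon^*\ge c_0(1\wedge\rho_0)-\eta$. We may therefore assume $\gamma\ge c(1\wedge\rho_0)$.

If $N\le J$, then $\rho_1\ge\gamma$ and (S11) applies.

If $N>J$, then $\rho_0\asymp J^{1/4}N^{-1/2}$. Put $y=JL/(N\gamma^2)$. When $y\ge J^{1/4}$, we have $\kappa\le C$ and $\rho_2\ge c\gamma$. When $y<J^{1/4}$,
$$\rho_2\ge cJ^{3/8}N^{-1/2}L^{-2}\ge c\rho_0.$$
In either case, (S11) completes the proof. ∎

### C.4 Proofs of Corollary 1 and Theorem 3

For Corollary 1, both sides are of order one when $N<J$. When $N\ge J$, we have $\rho_1\asymp J/N$. When $N\ge JL$, we have $\kappa\asymp L$ and $\rho_2\asymp\sqrt{J/(NL^3)}$. When $J\le N\le JL$, both $\rho_2$ and $\sqrt{J/(NL^3)}$ are at most $CJ/N$. Solving for $N$ gives the sample size. ∎

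For Theorem 3, apply Lemma 6(iii) with $H=\lfloor I/2\rfloor(J-1)\asymp IJ$, or part (iv) if $H<H_0$. If $\gamma$ and $\vartheta$ are fixed and $N\le(IJ)^{1-\vartheta}$, then $\kappa$ is bounded and the numerator of $\rho_2(N,IJ,\gamma)$ is bounded below. ∎

## Appendix D. Proof of Theorem 4

Let $\rho_{\rm S}=K/N+\{K/(N\log^3(2K))\}^{1/2}$. For the lower bound, use $H=K\wedge N$ strata in Lemma 6(i), (iii) and (iv), and simplify as in Corollary 1. For the upper bound, we may assume $N\ge K$.

**Step 1. The test.** A *comparison* consists of two outcome levels $j<j'$ and one of the following choices.

- All subjects are eligible, success means $B=1$, and $\Gamma'=\Gamma$.
- The subjects in group $g$ are eligible, success means $Z=i$ for a specified level $i$ in that group, and $\Gamma'=1$.

The number of comparisons depends only on $I$ and $J$. For each comparison and stratum, pair as many eligible subjects with outcome $j$ as possible with eligible subjects with outcome $j'$, in index order. Keep the pairs with exactly one success. Record whether that success belongs to the subject with outcome $j$.

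Treat the $K$ strata as columns of these records, and apply (C1)–(C3) with $w=1$ to
$$\mathcal I=[1/(1+\Gamma'),\ \Gamma'/(1+\Gamma')].$$
Reject if the interval fails for some comparison.

Under the null hypothesis, condition on eligibility, the unordered treatments in every pair, and the treatments of all unpaired subjects. These determine the margins. The records are then independent with success probabilities in $\mathcal I$. By Lemma 2, the test is exact for a sufficiently large constant $A$.

**Step 2. Some comparison detects the alternative.** Define

$$
e(p,p')=\{p(1-p')-\Gamma'p'(1-p)\}_++\{p'(1-p)-\Gamma'p(1-p')\}_+.
$$

For a comparison, let $e_k$ be this function at the two success probabilities in stratum $k$. Let $\mu_k$ be the smaller of the two probabilities that a subject is eligible, lies in stratum $k$, and has outcome $j$ or $j'$, respectively. We claim that the distance to the explainable tables is at most

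$$
C\sum_{\rm comparisons}\sum_k\mu_ke_k.\tag{S12}
$$

By Lemma 1, it suffices to bound $D_0,D_1$ and $D$ in each stratum.

For $D_g$, replace the treatment distribution in every column of group $g$ by that in the group's heaviest column. Since $e(p,p')=|p-p'|$ when $\Gamma'=1$, this gives the required bound.

For $D$, take $\Gamma'=\Gamma$. The set $\mathcal C(p')=\{p:e(p,p')=0\}$ is an interval whose endpoints are $\Gamma$-Lipschitz in $p'$. Also, $\operatorname{dist}(p,\mathcal C(p'))\le e(p,p')$.

Order the columns by decreasing mass, and put $\pi_1'=\pi_1$. Successively project $\pi_j$ onto $\bigcap_{l<j}\mathcal C(\pi'_l)$ to obtain $\pi'_j$. This intersection is nonempty because it contains $\pi'_1$. The resulting values lie in one admissible interval, and

$$
|\pi_j-\pi_j'|\le\max_{l<j}\{e(\pi_j,\pi_l)+\Gamma|\pi_l-\pi_l'|\}\le C\sum_{l<l'\le j}e(\pi_l,\pi_{l'}).
$$

Multiplying by $m_j\le m_l\wedge m_{l'}$ and summing proves (S12).

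**Step 3. Power.** Suppose that the distance is at least $\varepsilon=C_0\rho_{\rm S}$. By (S12), some comparison has $\sum_k\mu_ke_k\ge c\varepsilon$.

For that comparison, let stratum $k$ yield $n_k$ records with success probability $\theta_k$, and put $Y=\sum_kn_k\operatorname{dist}(\theta_k,\mathcal I)$. Each pair formed in stratum $k$ contributes $e_k/(1+\Gamma')$ in expectation.

A binomial variable $X$ with mean $x>0$ satisfies $\mathbb E(x/2-X)_+\le\operatorname{Var}(X)/(2x)\le1/2$. Hence the expected number of pairs in stratum $k$ is at least $N\mu_k/2-1$, and
$$\mathbb EY\ge cN\varepsilon-K.$$

Given the strata, outcomes and eligibility, the variance of $Y$ is at most $N$. Deleting one subject changes its conditional mean by at most one. The Efron–Stein inequality therefore gives $\operatorname{Var}Y\le2N$. Since $\rho_{\rm S}\ge c/\sqrt N$, for large $C_0$ we have $Y\ge cN\varepsilon$ with probability at least $1-\beta/2$.

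On the other hand, apply Lemma 4 conditionally on the $n_k$. Except with probability $\beta/2$, passing implies $Y\le K+CN\rho_{\rm S}$, where $K$ accounts for strata with one record. For large $C_0$, the two bounds on $Y$ are incompatible. The test thus rejects with probability at least $1-\beta$. ∎

## Appendix E. Proofs of the Propositions

### E.1 Proof of Proposition 1

Use $a,b,\eta$ from Appendix C, and put $\zeta=(a/2)\wedge(\eta/10)$. Take

$$
\mathbf m=(1,3,3,1)/8,\qquad\boldsymbol\pi=(a-\zeta,\ 1/2,\ 1/2,\ b+\zeta).
$$

Every admissible interval has length at most $\eta$, so $D(P)\ge\zeta/4$. Lemma 1 gives $d_\gamma(P)\ge c\gamma$.

Choose $u_s=1\{r_s\ge3\}$. As in Section B.1, choose $\xi$ to make the observed treatment total a mode, which then has probability at least $1/(N+1)$. The observed treated fraction tends to $1/2$. Hoeffding's inequality shows that $\xi\to-\gamma/2$ in probability. It also shows that, under (1), the normalized table converges to the table with masses $\mathbf m$ and ratios $(a,a,b,b)$.

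For a table with treated fraction $1/2$, put $V=\sum_jm_j(\pi_j-1/2)^2$. The limit of the chi-squared statistic divided by $N$ is $4V$. The limit of $G^2/(2N)$ lies between $2V$ and $4V$.

For $P$, we have $V\le0.09\eta^2$. For the null table, $V=0.25\eta^2$. Both statistics therefore have strictly larger limits under the null table, and their worst-case p-values tend to one. ∎

### E.2 Proof of Proposition 2

The first claim follows from Corollary 1. For the second, we use the following result of Valiant and Valiant (2011); see also Jiao, Han and Weissman (2018). The $L_1$ distance between two unknown distributions on $J+1$ points can be estimated to any fixed accuracy, with any fixed confidence, from $O(J/\log J)$ draws of each.

For $p\in[0,1]$, put

$$
\Phi(p)=\sum_jm_j|\pi_j-p|=\sum_j\big|(1-p)P(B=1,r=j)-pP(B=0,r=j)\big|.
$$

Complete each of the two subprobability vectors on the right with one extra point. Draws from the resulting distributions can be simulated from draws of $P$, and the masses at the extra point can be estimated directly. Thus $\Phi(p)$ can be estimated to fixed accuracy with $O(J/\log J)$ subjects. Since $\Phi$ is 1-Lipschitz, a finite grid gives an estimate that is uniformly accurate in $p$.

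Finally,
$$\sum_jm_j\operatorname{dist}(\pi_j,[a,b])=\{\Phi(a)+\Phi(b)-(b-a)\}/2$$
for any interval $[a,b]$. We can therefore estimate $D(P)$ within $\varepsilon/3$, with failure probability at most $\alpha\wedge\beta$. Reject when the estimate exceeds $\varepsilon/2$. This test has the required level and power, because $D$ vanishes on the explainable tables and $D\ge d_\gamma$ when $I=2$. ∎

## References

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2000). Testing that distributions are close. *FOCS*.

Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*.

Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*. arXiv:2106.13414.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Annals of Statistics*. arXiv:1809.08330.

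Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.

Chiu, E. K. and Kang, H. (2025). Exact, nonparametric sensitivity analysis for observational studies of contingency tables. arXiv:2507.17207.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*. arXiv:1601.05557.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics*.

Gilbert, A. C. and McMillan, A. (2018). Property testing for differential privacy. *Allerton Conference*.

Heng, S., Chiu, E. K. and Kang, H. (2024). Towards robust matched observational studies with general treatment types: consistency, efficiency, and adaptivity. arXiv:2403.14152.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *Journal of the American Statistical Association*.

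Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.

Liu, X. and Oh, S. (2019). Minimax optimal estimation of approximate differential privacy on neighboring databases. *NeurIPS*.

Rosenbaum, P. R. (2004). Design sensitivity in observational studies. *Biometrika*.

Rosenbaum, P. R. (2006). Differential effects and generic biases in observational studies. *Biometrika*.

Rosenbaum, P. R. (2015). Bahadur efficiency of sensitivity analyses in observational studies. *Journal of the American Statistical Association*.

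Rosenbaum, P. R. and Krieger, A. M. (1990). Sensitivity of two-sample permutation inferences in observational studies. *Journal of the American Statistical Association*.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. *FOCS*.

Zhang, J., Small, D. S. and Heng, S. (2024). Sensitivity analysis for matched observational studies with continuous exposures and binary outcomes. *Biometrika*. arXiv:2401.06909.
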